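\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\setcopyright{none}

\newcounter{assumption}
\newenvironment{assumption}{\refstepcounter{assumption}\par\medskip\noindent\textbf{A\theassumption.}\enspace}{\par\medskip}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\dR}{d_{\mathcal R}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[PEARL: Bipartite Experiments with Unlogged Connections]{PEARL: Minimax Estimation in Bipartite Experiments When Connections to Unassigned Units Are Not Logged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bipartite experiment treats units of one kind, such as items, and records outcomes on units of another kind, such as the customers who encounter them. When only a fraction $q$ of the items is enrolled, the logs may contain connections to enrolled items alone, so that even a customer's number of connections is unknown. Kurennoy's EARL estimator needs nothing beyond this reduced graph, but its unbiasedness rests on the items contributing additively.

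We determine what the reduced graph reveals when items interact. The global average treatment effect can then be estimated with vanishing worst-case error if and only if every experience delivered to unlogged units is also delivered, with positive probability, to logged ones. In that case a polynomial extension of EARL, called PEARL, is unbiased under interactions of any chosen order $\beta$ and is asymptotically minimax among all estimators, \emph{constant included}. If unassigned units receive control and the two arms are balanced, losing their connections multiplies the asymptotic minimax risk by at most $(2-q)^\beta$, however large the degrees and however small $q$.

For arbitrary responses to at most $d$ connections, unassigned units on control, and $q\le2/3$, the necessary sample size is of exact order $(4/q-3)^d$. Treating enrolled units independently with probability $1/(2-q)$ attains this order, and no clustered, adaptive or repeated assignment of them improves it. When some experience is never logged, we compute the limiting minimax risk exactly.
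\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A marketplace that wants to try a new pricing rule may enrol a fifth of its items, split those between treatment and control, and observe the satisfaction of its customers. The remaining items are \emph{unassigned}, yet customers go on seeing them. The launch decision depends on the global average treatment effect (GATE), which compares treating every item with treating none. Kurennoy~\cite{earl} formalised this setting and showed that, if items contribute additively to expected outcomes, the EARL estimator is unbiased for the GATE whatever the unassigned items deliver.

EARL has a second useful property. It equals a reduced-graph estimator divided by the enrolment rate $q$, and therefore never looks at a connection to an unassigned item. This matters when the graph is assembled from exposure logs that are written only when an enrolled item is served. Such logs contain about a fraction $q$ of the connections, and they do not say how many of a customer's connections are missing.

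Additivity is a strong requirement, since items substitute for and complement one another. The standard unbiased estimators that allow for interactions~\cite{aronow,snipe} need the missing part of the graph. A Horvitz--Thompson estimator, for instance, must recognise the customers \emph{all} of whose items are treated, and the logs cannot certify this for a single customer. We therefore ask: \emph{once items interact, are the connections to unassigned units needed, and what does it cost to go without them?}

The answer turns on the experience of the unassigned units, which under additivity is irrelevant. If it matches one of the two arms, the logged connections in that arm can stand in for the missing ones, at a modest and exactly computable price. If it does not, no sample size suffices. The remedy in that case is a \emph{shadow arm}: a random slice of unassigned units that keep their experience and have their connections logged.

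Our contributions are the following.
\begin{itemize}
\item \textbf{An unbiased estimator that uses logged connections only.} PEARL (Polynomial EARL) is exactly unbiased under interactions of order $\beta$, up to and including arbitrary responses. It uses no information about the degrees (Theorem~\ref{th:unbiased}).
\item \textbf{The exact asymptotic minimax risk.} No estimator, linear or not and biased or not, has a smaller leading constant. For common designs, the bounds also match up to an absolute factor at every sample size, degree and order (Theorem~\ref{th:minimax}). This gives the exact price of the missing connections.
\item \textbf{An optimal assignment design.} For arbitrary responses and $q\le2/3$, one Bernoulli assignment with treatment probability $1/(2-q)$ matches, up to an absolute factor, an oracle that sees the outcomes under \emph{every} assignment of the enrolled units (Theorem~\ref{th:design}).
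\item \textbf{The exact cost of an unlogged experience.} We give the limiting minimax error through an explicit recursion (Theorem~\ref{th:blind}). With half of the items in a concurrent test and at most five connections per customer, unlimited data improve on the worst-case error of always reporting zero by only 2\%.
\end{itemize}

Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:estimator} defines the estimator and states the theorems, Section~\ref{sec:numbers} evaluates the formulas, and Section~\ref{sec:conclusion} lists what remains open. The proofs occupy Appendix~\ref{app:proofs}.

\section{Related Literature}\label{sec:literature}

\textbf{Bipartite experiments and partial assignment.} The bipartite framework is due to Zigler and Papadogeorgou~\cite{zigler}, and the exposure-reweighted linear estimator to Harshaw et al.~\cite{erl}. Tan et al.~\cite{tan} consider a fixed set of ineligible units. We take from \cite{earl} the model of randomised enrolment with an unrestricted third experience. Beyond additivity, that paper bounds the bias of EARL but does not remove it, and its optimality result concerns weights that are linear in the assignments.

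\textbf{Low-order interactions.} The order-$\beta$ model and the SNIPE estimator come from Cortez-Rodriguez, Eichhorn and Yu~\cite{snipe}. PEARL has the same truncated-product form, with factors altered so as to vanish on unlogged units, and it equals SNIPE when there are two experiences and everything is logged. Shankar et al.~\cite{shankar} require a known superset of each neighbourhood, whereas we observe a subset. Graph-free methods~\cite{yu,rollout} rely on baseline information or on outcomes measured at several stages of a rollout. We use one measurement.

\textbf{Missing connections.} Corrections for incomplete networks have been based on aggregate degree information~\cite{marray} or on an additional measurement of the network~\cite{zhang}. Closest to our observation model, Li, Wang and Li~\cite{li} handle edges subsampled at a known rate. Their estimand is the average indirect effect at the experimental treatment rate, in a graphon model with smooth anonymous responses. Ours is the effect of a full rollout, on an arbitrary bounded-degree graph with heterogeneous responses.

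\textbf{Minimax theory.} The lower bound in \cite{snipe} does not grow with the degree. Kandiros, Harshaw and S\"avje~\cite{kandiros} and Karwa and Airoldi~\cite{karwa} develop general minimax theories for an analyst who knows the graph or the exposure mapping. Exact constants are available without interference~\cite{hull,sudijono,karwa}. In our problem the graph is itself part of the unknown parameter, and the least favourable instances mix different degrees. To our knowledge, the minimax risk of this problem has not been studied.

\textbf{Borrowed tools.} Undoing binomial sampling with weights of alternating sign is an idea of Goodman~\cite{goodman} and Good and Toulmin~\cite{good}. In species estimation and population recovery, such weights can be greatly improved by accepting some bias~\cite{osw,psw}. Theorems~\ref{th:minimax}(b) and~\ref{th:design} exclude a comparable improvement in the designs they cover. Our upper bounds use the variance drop lemma~\cite{madiman}, and our lower bounds adapt the van Trees argument~\cite{gill} to a finite-population target. We prove the versions we need.

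\section{Proposed Estimator}\label{sec:estimator}

\subsection{Problem Setup and Notation}\label{subsec:notation}

As in \cite{earl}, a set $\mathcal C$ of connections joins $N$ analysis units $a\in\mathcal A$ to $M$ randomisation units $r\in\mathcal R$, and $\mathcal D(a)$ is the set of units connected to $a$. Each analysis unit has at most $d$ connections. Each randomisation unit has at most $\dR$, where $1\le\dR\le N$. We write $[d]=\{1,\ldots,d\}$, and $\I\{\cdot\}$ for an indicator.

Unit $r$ delivers an \emph{experience} $X_r$ from a finite set $\mathcal X$ that contains $1$ (treatment) and $0$ (control). The indicator $L_r$ equals one if the connections of $r$ are logged. A \emph{scheme} is a list of known probabilities
\[
v_x=\Pr\{X_r=x,\,L_r=1\},\qquad h_x=\Pr\{X_r=x,\,L_r=0\},
\]
and we put $P_x=v_x+h_x$. The analyst observes $\mathbf X$, $\mathbf L$, the outcomes $Y_a$, and the \emph{reduced graph} $\{(a,r)\in\mathcal C: L_r=1\}$. With $e_a(\mathbf x)=\E[Y_a\mid\mathbf X=\mathbf x]$, the target is
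\[
GATE=\frac1N\sum_{a\in\mathcal A}\bigl(e_a(\mathbf 1)-e_a(\mathbf 0)\bigr).
\]

The schemes of main interest have independent allocation indicators $S_r\sim\mathrm{Bernoulli}(q)$ and assignment indicators $Z_r\sim\mathrm{Bernoulli}(p)$, with $p,q\in(0,1)$. Enrolled units are always logged, so $v_1=qp$ and $v_0=q(1-p)$. The unassigned units make the difference, as shown below, where $\circ$ denotes a third experience.
\begin{center}
\begin{tabular}{ll}
\toprule
Scheme & Unassigned units\\
\midrule
Forward test & $h_0=1-q$\\
Backtest & $h_1=1-q$\\
Concurrent test & $h_\circ=1-q$\\
Concurrent, shadow arm & $v_\circ=s$, \ $h_\circ=1-q-s$\\
\bottomrule
\end{tabular}
\end{center}
A fully observed graph corresponds to $h_x=0$ for all $x$. We call an experience \emph{blind} if $v_x=0$, and write
\[
u=\sum_{x:\,v_x=0}P_x
\]
for the blind mass. It equals $1-q$ in a concurrent test and zero in the other three schemes (with $s>0$).

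\subsection{The Polynomial EARL Estimator}\label{subsec:pearl}

Let $u=0$. For $j\in\{0,1\}$ define
\begin{equation}\label{eq:eta}
\eta_j(x)=\frac{\I\{x=j\}-P_x}{v_x},\qquad \xi_{j,r}=L_r\,\eta_j(X_r).
\end{equation}
These factors vanish on unlogged units and satisfy
\begin{equation}\label{eq:reproduce}
\E[\xi_{j,r}]=0,\qquad \E\bigl[(1+\xi_{j,r})\,\I\{X_r=x\}\bigr]=\I\{x=j\}.
\end{equation}
Thus weighting by $1+\xi_{j,r}$ has, on average, the effect of setting $X_r=j$. For $1\le\beta\le d$, the estimator of order $\beta$ is
\begin{equation}\label{eq:pearl}
\begin{split}
\hat\tau_{PEARL}&=\frac1N\sum_{a\in\mathcal A}w_aY_a,\\
w_a&=\sum_{\substack{K\subseteq\mathcal D(a)\\1\le|K|\le\beta}}
\Bigl(\prod_{r\in K}\xi_{1,r}-\prod_{r\in K}\xi_{0,r}\Bigr).
\end{split}
\end{equation}
A set $K$ containing an unlogged unit contributes zero, so $w_a$ is a function of the reduced graph. It is a sum of elementary symmetric polynomials and takes $O(\beta)$ operations per logged connection. For $\beta=1$ in the schemes above, it is the EARL weight.

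In a forward test, put $t=qp$ and let $\phi_r=S_r(Z_r-p)/(qp(1-p))$ be the summand of EARL. Then $\xi_{1,r}=(1-t)\phi_r$ and $\xi_{0,r}=-t\phi_r$, so that
\[
w_a=\sum_{k=1}^\beta c_k\sum_{\substack{K\subseteq\mathcal D(a)\\|K|=k}}\prod_{r\in K}\phi_r,
\qquad c_k=(1-t)^k-(-t)^k.
\]
If $\beta=d$ and the log of $a$ shows $k_1$ treated and $k_0$ control connections, this becomes
\[
w_a=\frac1{(qp)^{k_1}}\Bigl(-\frac{1-q}{q(1-p)}\Bigr)^{k_0}-\frac{\I\{k_1=0\}}{(1-p)^{k_0}}.
\]
The proof of Theorem~1 in \cite{earl} reweights the treatment rate of enrolled units to a value $y\in(0,1)$. The last display is that polynomial weight evaluated at the infeasible rate $y=1/q$, minus its value at $y=0$.

\medskip
\noindent\textbf{Example.} In a forward test, let a customer see two complementary items, with $Y_a=X_1X_2$. The effect of a rollout is $1$. Because $\E[\phi_rX_r]=1$, the EARL term has expectation $\E[(\phi_1+\phi_2)Y_a]=2t$. The second-order term adds $c_2\,\E[\phi_1\phi_2Y_a]=1-2t$ and removes the bias. For a customer with additive responses, the added term has mean zero, whatever the number of unlogged connections.

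\subsection{Unbiasedness and Consistency}\label{subsec:unbiased}

We use three assumptions. The first concerns the design.

\begin{assumption}\label{a:design}
The pairs $(X_r,L_r)$ are independent and identically distributed, with $v_0,v_1>0$ and $P_x>0$ for all $x\in\mathcal X$.
\end{assumption}

The second limits the order of the interactions and says that logging has no effect of its own on expected outcomes.

\begin{assumption}\label{a:order}
For every $a$, $\E[Y_a\mid\mathbf X,\mathbf L]=e_a(\mathbf X)$, and $e_a$ is a sum of functions that each depend on at most $\beta$ coordinates, all in $\mathcal D(a)$.
\end{assumption}

The case $\beta=1$ is the additive model of \cite{earl}, and $\beta=d$ permits any function of the connected units. The third assumption fixes the scale and controls the noise.

\begin{assumption}\label{a:noise}
$|Y_a|\le1$ for all $a$, and the errors $\varepsilon_a=Y_a-e_a(\mathbf X)$ are uncorrelated given $(\mathbf X,\mathbf L)$.
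\end{assumption}

For $u=0$, define $\lambda_{ij}=\E[\xi_{i,r}\xi_{j,r}]=\sum_xv_x\eta_i(x)\eta_j(x)$ and
\begin{equation}\label{eq:V}
V=\sum_{k=1}^\beta\binom dk\bigl(\lambda_{11}^k+\lambda_{00}^k-2\lambda_{01}^k\bigr).
\end{equation}

\begin{theorem}\label{th:unbiased}
Let Assumptions A\ref{a:design}--A\ref{a:noise} hold and let $u=0$. Then
\[
\E[\hat\tau_{PEARL}]=GATE,\qquad \var(\hat\tau_{PEARL})\le\frac{\dR V}N.
\]
\end{theorem}

For a fixed scheme and order, PEARL is therefore consistent whenever $\dR d^\beta=o(N)$.

\subsection{Minimax Optimality}\label{subsec:minimax}

An \emph{instance} consists of a number $M$, a graph obeying the two degree bounds, and an outcome law satisfying A\ref{a:order} and A\ref{a:noise}. For a scheme satisfying A\ref{a:design}, let
\[
R_N=\inf_{\hat\tau}\ \sup_{\text{instances}}\ \E\bigl[(\hat\tau-GATE)^2\bigr].
\]
The infimum is over all functions of the observed data, possibly randomised. They may depend on $d$, $\dR$ and $\beta$. Note that $M$ is unrestricted. Our lower bounds use many randomisation units without connections, so that the analyst cannot guess which unlogged units are connected to whom.

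\subsubsection{Optimality among Estimators}

Our asymptotic result covers every scheme with $u=0$. The finite-sample result needs a further condition, which roughly says that treatment is the scarcest experience.

\begin{assumption}\label{a:scarce}
$h_1=0$; \ $|\eta_1(x)|\le\eta_1(1)$ for all $x$; \ $\lambda_{00}\le\lambda_{11}$; and $|\lambda_{01}|\le\lambda_{11}/2$.
\end{assumption}

This holds in forward tests with $p\le1/2$ and $qp\le1/3$, with or without the full graph. It also holds in concurrent tests with $p=1/2$ and a shadow arm at least as large as the treatment arm, $q/2\le s\le1-q$ (Appendix~\ref{app:minimax}).

\begin{theorem}\label{th:minimax}
Let Assumption A\ref{a:design} hold and let $u=0$.
\begin{itemize}
\item[\textup{(a)}] For a fixed scheme and fixed $d$ and $\beta$,
\[
R_N=(1+o(1))\,\frac{\dR V}N\qquad\text{as }N/\dR\to\infty.
\]
\item[\textup{(b)}] There is an absolute constant $c>0$ such that, for all schemes satisfying A\ref{a:scarce} and all $N$, $d$, $\dR$ and $\beta$,
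\[
c\min\Bigl\{1,\frac{\dR V}N\Bigr\}\le R_N\le\min\Bigl\{4,\frac{\dR V}N\Bigr\}.
\]
\end{itemize}
\end{theorem}

Applying the theorem twice gives the price of the missing connections. In a forward test, the constants for the reduced and the full graph are
\begin{align*}
V_{\mathrm{red}}&=\sum_{k=1}^\beta\binom dk\frac{c_k^2}{\bigl(qp(1-p)\bigr)^k},\\
V_{\mathrm{full}}&=\sum_{k=1}^\beta\binom dk\frac{c_k^2}{\bigl(qp(1-qp)\bigr)^k}.
\end{align*}
Comparing them term by term,
\begin{equation}\label{eq:price}
\frac{1-qp}{1-p}\ \le\ \frac{V_{\mathrm{red}}}{V_{\mathrm{full}}}\ \le\ \Bigl(\frac{1-qp}{1-p}\Bigr)^\beta.
\end{equation}
At $p=1/2$ the upper bound is $(2-q)^\beta$. Under pairwise interactions, for example, a 1\% test that logs 1\% of the graph has less than four times the asymptotic minimax risk it would have with the whole graph.

\subsubsection{Optimality among Assignment Designs}

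Take a forward test with $\beta=d$. Having seen the reduced graph, the experimenter might cluster the enrolled units, assign them adaptively, or treat them in stages and measure the outcomes repeatedly. To cover all these possibilities, consider an oracle that observes $\mathbf S$, the reduced graph, and
\[
e_a(S_1z_1,\ldots,S_Mz_M)\quad\text{for all }a\text{ and all }\mathbf z\in\{0,1\}^M.
\]
Let $R_N^\star$ be its minimax risk over instances without noise. On these instances the oracle can simulate any procedure that varies the assignments of enrolled units only. Hence every such procedure has worst-case risk at least $R_N^\star$.

\begin{theorem}\label{th:design}
Consider a forward test with $\beta=d$ and $0<q\le2/3$, and put $\Lambda=4/q-3$.
\begin{itemize}
\item[\textup{(a)}] There is an absolute constant $c>0$ such that $R^\star_N\ge c\min\{1,\dR\Lambda^d/N\}$. Moreover, for fixed $q$ and $d$,
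\[
\liminf_{N/\dR\to\infty}\sqrt{NR_N^\star/\dR}\ \ge\ \Lambda^{d/2}-3.
\]
\item[\textup{(b)}] With $p=1/(2-q)$, the constant in Theorem~\ref{th:unbiased} is
\[
V=\Lambda^d+(1-q)^{-d}-2(-1)^d\le3\Lambda^d.
\]
\end{itemize}
\end{theorem}

Reaching a small fixed error thus requires, and is possible with, $N$ of order $\dR\Lambda^d$. For $q<2/3$, the ratio of the asymptotic upper and lower bounds tends to one as $d$ grows. The choice of $p$ matters, since the balanced split has the larger base $4/q-3+q$. With the full graph, treating every enrolled unit gives $V=q^{-d}+(1-q)^{-d}$.

\subsection{Experiences That Are Never Logged}\label{subsec:blind}

When $u>0$, the factors \eqref{eq:eta} are undefined, and the obstacle is not specific to PEARL. Consider a concurrent test with outcomes in $\{-1,1\}$ and two kinds of customers, in proportion $2u:1$. The first kind sees one item and has mean outcome $\alpha$ if it is treated. The second sees two items and has mean outcome $-\alpha$ if one is treated and the other unassigned. All other means are zero. A customer whose log consists of a single treated item is equally likely to be of either kind, so $\alpha$ leaves no trace in the logs. Yet the GATE equals $2u\alpha/(1+2u)$.

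The next theorem finds the largest ambiguity of this kind. Define
\begin{equation}\label{eq:F}
F_\ell=1+\sum_{k=1}^{\ell-1}\binom\ell k u^{\ell-k}F_k,\qquad\ell\ge1,
\end{equation}
so that $F_1=1$, $F_2=1+2u$, and $F_\ell\ge\ell!\,u^{\ell-1}$. At $u=1$ the recursion produces the ordered Bell numbers.

\begin{theorem}\label{th:blind}
Let Assumption A\ref{a:design} hold.
\begin{itemize}
\item[\textup{(a)}] For all $1\le\beta\le d$, \ $\sqrt{R_N}\ge2(1-1/F_\beta)-2\sqrt{\dR/N}$.
\item[\textup{(b)}] If $\beta=d$, then for a fixed scheme and fixed $d$,
\[
\sqrt{R_N}\to2\Bigl(1-\frac1{F_d}\Bigr)\qquad\text{as }N/\dR\to\infty.
\]
\end{itemize}
Consequently, for a fixed scheme and fixed $2\le\beta\le d$, $R_N\to0$ as $N/\dR\to\infty$ if and only if $u=0$.
\end{theorem}

The estimator that always reports zero has worst-case error $2$. For any $u>0$, the limit in (b) approaches this value factorially fast in $d$. A shadow arm of any positive size makes $u=0$ and restores the rate $\dR/N$, without changing the experience of a single unit.

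\section{Numerical Illustration}\label{sec:numbers}

The numbers in this section are evaluations of \eqref{eq:V} and \eqref{eq:F}; no simulation is involved. They describe worst cases, and a given application may be easier.

Table~\ref{tab:V} considers a balanced test on 20\% of the items. In a forward test with pairwise interactions, discarding 80\% of the graph costs a factor of about $3.1$. In a concurrent test, a shadow arm of 10\% brings the risk within a factor of about $2.3$ of that with the full graph. Table~\ref{tab:F} shows what happens without the shadow arm. The ambiguity is large even when 80\% of the items are enrolled.

\begin{table}[h]
\caption{The limit of $NR_N/\dR$ for $q=0.2$, $p=1/2$, $d=5$. For $\beta=1$ the last row is attained by EARL.}
\label{tab:V}
\begin{tabular}{llrrr}
\toprule
Scheme & Logged & $\beta=1$ & $\beta=2$ & $\beta=3$\\
\midrule
Forward & 100\% & 56 & 846 & 8156\\
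Forward & 20\% & 100 & 2660 & 45292\\
Concurrent & 100\% & 100 & 1700 & 16300\\
Concurrent, $s=0.1$ & 30\% & 100 & 3940 & 64236\\
Concurrent & 20\% & 100 & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\caption{The limit of $\sqrt{R_N}$ in a concurrent test with $\beta=d$. Ignoring the data gives $2$.}
\label{tab:F}
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d=5$\\
\midrule
$q=0.2$ & 1.23 & 1.78 & 1.95 & 1.99\\
$q=0.5$ & 1.00 & 1.58 & 1.86 & 1.96\\
$q=0.8$ & 0.57 & 0.98 & 1.32 & 1.59\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under additivity, an experimenter may ignore both what the unassigned units deliver and whom they are connected to. Under interactions, either may be ignored, but not both. What is required is that every experience appear in the logs with positive probability. PEARL then attains the asymptotic minimax risk, and otherwise a positive error persists at every sample size.

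We have not determined the finite-sample risk outside Assumption~A\ref{a:scarce}, the best assignment design for $q>2/3$, or the exact limit in Theorem~\ref{th:blind} for $2\le\beta<d$. Data-driven variance estimation is also open. Two analysis units can be dependent through a shared unlogged connection, so the overlapping pairs used in \cite{earl,erl} cannot be read from the reduced graph.

\appendix

\section{Proofs and Auxiliary Statements}\label{app:proofs}

We call $(X_r,L_r)$ the \emph{state} of $r$. Since $|GATE|\le2$, in lower bounds we may assume that estimators take values in $[-2,2]$.

\subsection{Unbiasedness and Variance of PEARL}

\begin{lemma}\label{lem:variance}
Under A\ref{a:design}--A\ref{a:noise}, let each $W_a$ be a function of the states of the units in $\mathcal D(a)$. Then
\[
\var\Bigl(\sum_aW_aY_a\Bigr)\le\dR\sum_a\E[W_a^2].
\]
\end{lemma}
\begin{proof}
Let $W_ae_a=\sum_{K\subseteq\mathcal D(a)}G_{a,K}$ be the Hoeffding decomposition with respect to the independent states. Components indexed by different sets are orthogonal, and a non-empty $K$ lies in at most $\dR$ of the sets $\mathcal D(a)$. By the Cauchy--Schwarz inequality,
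\begin{align*}
\var\Bigl(\sum_aW_ae_a\Bigr)&=\sum_{K\ne\emptyset}\E\Bigl[\Bigl(\sum_{a:\,K\subseteq\mathcal D(a)}G_{a,K}\Bigr)^2\Bigr]\\
&\le\dR\sum_a\E[W_a^2e_a^2].
\end{align*}
The errors are conditionally centred and uncorrelated, so they add $\sum_a\E[W_a^2\varepsilon_a^2]$ to the variance. Finally, $\E[W_a^2(e_a^2+\varepsilon_a^2)]=\E[W_a^2Y_a^2]\le\E[W_a^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbiased}]
Write $\xi_{j,K}=\prod_{r\in K}\xi_{j,r}$. Let $f$ depend only on the coordinates in $J\subseteq\mathcal D(a)$, where $|J|\le\beta$. If $K\not\subseteq J$, then $\xi_{j,K}f(\mathbf X)$ has an independent centred factor and mean zero. Hence, by \eqref{eq:reproduce} and independence,
\begin{align*}
\sum_{K\subseteq\mathcal D(a),\,|K|\le\beta}\E[\xi_{j,K}f(\mathbf X)]
&=\E\Bigl[f(\mathbf X)\prod_{r\in J}(1+\xi_{j,r})\Bigr]\\
&=f(j,\ldots,j).
\end{align*}
Subtract the case $j=0$ from the case $j=1$, which cancels $K=\emptyset$, and sum over the functions in A\ref{a:order}. This gives
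\begin{equation}\label{eq:unit}
\E[w_aY_a]=e_a(\mathbf1)-e_a(\mathbf0).
\end{equation}
Next, independence and centring give
\begin{equation}\label{eq:orth}
\E[\xi_{i,K}\,\xi_{j,K'}]=\I\{K=K'\}\,\lambda_{ij}^{|K|}.
\end{equation}
So $\E[w_a^2]$ is the sum \eqref{eq:V} with $|\mathcal D(a)|$ in place of $d$. Each bracket in that sum is a second moment, whence $\E[w_a^2]\le V$. Now apply Lemma~\ref{lem:variance}.
\end{proof}

\subsection{Reduction to Independent Blocks}

A \emph{type} is a pair $T=(J,f)$, where $J\subseteq[d]$ and $f\colon\mathcal X^d\to\{-1,1\}$ depends on at most $\beta$ coordinates, all in $J$. Put $\tau(T)=f(\mathbf1)-f(\mathbf0)$ and $-T=(J,-f)$. A type generates a \emph{record} $(O,Y)$ as follows. Draw $d$ independent states $(X_i,L_i)$ from the scheme, and set
\[
Y=f(X_1,\ldots,X_d),\qquad
O_i=\begin{cases}X_i,& i\in J\text{ and }L_i=1,\\ *,&\text{otherwise.}\end{cases}
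\]
The symbol $*$ does not distinguish an unlogged connection from an absent one.

Divide $\mathcal A$ into $n=\lceil N/\dR\rceil$ blocks of at most $\dR$ units, and let $\omega_b$ be the share of $\mathcal A$ in block $b$. An instance \emph{realises} the types $T_b=(J_b,f_b)$, $b\le n$, if there are distinct randomisation units $r(b,i)$ such that each unit in block $b$ is connected exactly to $\{r(b,i):i\in J_b\}$ and has outcome $f_b(X_{r(b,1)},\ldots,X_{r(b,d)})$. Such an instance obeys the degree bounds, satisfies A\ref{a:order} and A\ref{a:noise} without noise, and has $GATE=\sum_b\omega_b\tau(T_b)$.

\begin{lemma}\label{lem:blocks}
For every estimator $\hat\tau$ and every $\zeta>0$ there is a randomised function $\tilde\tau\in[-2,2]$ of $n$ records with the following property. If the records are generated independently from any types $T_1,\ldots,T_n$, then
\[
\E\Bigl[\Bigl(\tilde\tau-\sum_b\omega_b\tau(T_b)\Bigr)^2\Bigr]\le\zeta+\sup\E[(\hat\tau-GATE)^2],
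\]
where the supremum is over the instances realising these types.
\end{lemma}
\begin{proof}
Take $M=ndH$ and give each pair $(b,i)$ its own pool of $H$ randomisation units. Choosing $r(b,i)$ uniformly from its pool, independently for all pairs, gives a random instance realising the types. The states of the chosen units generate independent records $(O_b,Y_b)$.

From the records alone, simulate a data set as follows. Draw fresh states for all $M$ units. Whenever $O_{b,i}=x\ne*$, pick a uniform unit in pool $(b,i)$, replace its state by $(x,1)$, and report it as connected to all of block $b$. Report $Y_b$ as the outcome of every unit in block $b$. Let $\tilde\tau$ be $\hat\tau$ applied to these data.

Condition on the states, but not the identities, of the units $r(b,i)$ with $i\in J_b$. This fixes the records. The pools remain independent in both the real and the simulated data. The data from pool $(b,i)$ have the same law in both if $O_{b,i}\ne*$ or $i\notin J_b$. In the remaining case, $r(b,i)$ has a state $(x,0)$ with $h_x>0$, and no connection is reported. The real law of the states in the pool then has density $H_x/(Hh_x)$ with respect to the simulated law, where $H_x$ counts the units in state $(x,0)$. Under the simulated law $H_x$ is binomial, so the total variation distance is
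\[
\tfrac12\,\E\bigl|H_x/(Hh_x)-1\bigr|\le\tfrac12(Hh_x)^{-1/2}.
\]
There are $nd$ pools and the loss is at most $16$. The two risks therefore differ by at most $\zeta$ for large $H$, uniformly in the types.
\end{proof}

\subsection{An Information Inequality}

Let $Q$ be the law of $O$ when $J=[d]$. Its coordinates are independent, with mass $v_x$ at $x$ and $\sum_xh_x$ at $*$. For a random type $T$ with law $\nu$ and its record $(O,Y)$, define
\[
\sigma(o)=\E[Y\,\I\{O=o\}],\quad g=\E[\tau(T)],\quad
\kappa=\sum_{o:\,Q(o)>0}\frac{\sigma(o)^2}{Q(o)}.
\]

\begin{lemma}\label{lem:information}
Suppose that $\sigma(o)=0$ whenever $Q(o)=0$. Fix a type $T_0=([d],f_0)$ and a number $m\in(0,1)$. Let $R$ be the worst-case risk of an estimator over the instances realising types $\pm T$ with $T\in\operatorname{supp}\nu\cup\{T_0\}$. Then
\begin{equation}\label{eq:information}
\sqrt R\ \ge\ \frac{m\,(g-2\rho\sqrt\kappa)}{\sqrt{\pi^2+nm^2\kappa/(1-m)}}
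\end{equation}
with $\rho=1$. If $f_0\equiv1$, the bound also holds with $\rho=\sqrt{m/(1-m)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the prior.} Draw $\theta\in[-1,1]$ with density $\Pi(\theta)=\cos^2(\pi\theta/2)$, for which $\int(\Pi')^2/\Pi=\pi^2$. Given $\theta$, draw $T_1,\ldots,T_n$ independently as follows. With probability $1-m$, multiply $T_0$ by a fair random sign. With probability $m$, multiply a draw from $\nu$ by an independent sign of mean $\theta$. The target $\tau=\sum_b\omega_b\tau(T_b)$ then has $\E[\tau\mid\theta]=mg\theta$. Each record has the law
\[
p_\theta(o,y)=\tfrac12\bigl[(1-m)Q(o)+m\Pr\nolimits_\nu\{O=o\}+m\theta y\sigma(o)\bigr].
\]
Since $|\sigma(o)|\le\Pr_\nu\{O=o\}$, we have $p_\theta(o,y)\ge(1-m)Q(o)/2$.

\emph{Step 2: the scores.} Put $U_b=mY_b\sigma(O_b)/(2p_\theta(O_b,Y_b))$. Summing over $(o,y)$ gives $\E[U_b\mid\theta]=0$ and
\[
\E[U_b^2]\le\frac{m^2\kappa}{1-m},\qquad
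\E|U_b|=m\sum_o|\sigma(o)|\le m\sqrt\kappa.
\]
The last bound and $|\tau(T_b)|\le2$ show that
\begin{equation}\label{eq:cross}
\bigl|\E[\tau(T_b)U_b]\bigr|\le2m\rho\sqrt\kappa
\end{equation}
with $\rho=1$. If $f_0\equiv1$, then $\E[\tau(T_b)^2]\le4m$, and the Cauchy--Schwarz inequality gives \eqref{eq:cross} with $\rho=\sqrt{m/(1-m)}$.

\emph{Step 3: the bound.} Let $U=\Pi'(\theta)/\Pi(\theta)+\sum_bU_b$. Its summands are orthogonal, so $\E[U^2]\le\pi^2+nm^2\kappa/(1-m)$. Take $\tilde\tau$ from Lemma~\ref{lem:blocks}. For every value of the records,
\[
\int_{-1}^1\partial_\theta\Bigl(\Pi(\theta)\prod_bp_\theta(o_b,y_b)\Bigr)\,d\theta=0,
\]
because $\Pi(\pm1)=0$. Hence $\E[\tilde\tau U]=0$. On the other hand, $\int\theta\,\Pi'(\theta)\,d\theta=-1$ and the blocks are independent given $\theta$, so
\[
\E[\tau U]=-mg+\sum_b\omega_b\,\E[\tau(T_b)U_b].
\]
By \eqref{eq:cross}, $\E[(\tilde\tau-\tau)U]\ge m(g-2\rho\sqrt\kappa)$. The left-hand side is at most $\sqrt{(R+\zeta)\E[U^2]}$. Let $\zeta\to0$.
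\end{proof}

When $\nu$ is fixed and $\kappa>0$, letting $n\to\infty$ and then $m\to0$ in \eqref{eq:information} shows that the smallest achievable $R$ satisfies
\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}\sqrt{nR}\ \ge\
\begin{cases}g/\sqrt\kappa,&f_0\equiv1,\\ g/\sqrt\kappa-2,&\text{any }f_0.\end{cases}
\end{equation}

\subsection{Optimality among Estimators}\label{app:minimax}

Extend $\eta_j$ by $\eta_j(*)=0$, write $\eta_{j,K}(o)=\prod_{i\in K}\eta_j(o_i)$, and let
\[
w(o)=\sum_{K}\bigl(\eta_{1,K}(o)-\eta_{0,K}(o)\bigr).
\]
Here and below in this subsection, $K$ ranges over the subsets of $[d]$ with $1\le|K|\le\beta$. Thus $w(O)$ is the PEARL weight of a record. By \eqref{eq:orth} and \eqref{eq:unit}, for every $\nu$,
\begin{equation}\label{eq:dual}
\sum_ow(o)^2Q(o)=V,\qquad\sum_ow(o)\sigma(o)=g.
\end{equation}

For $J\subseteq[d]$ and a real function $f$ of the coordinates in $J$, let $\sigma_{J,f}(o)=\E[f(X)\,\I\{O=o\}]$, with $O$ formed from $J$ as before. This is linear in $f$. The next identity uses absent connections to cancel the contribution of unlogged ones.

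\begin{lemma}\label{lem:cancel}
Let $u=0$ and $\delta_j=-\sum_xh_x\eta_j(x)$. Then
\[
Q\,\eta_{j,K}=\sum_{A\subseteq K}\delta_j^{|A|}\,\sigma_{[d]\setminus A,\ \eta_{j,K\setminus A}}.
\]
\end{lemma}
\begin{proof}
Each $\sigma$ on the right is a product over the coordinates. A coordinate outside $K$ contributes its marginal under $Q$. A coordinate in $K\setminus A$ contributes mass $v_x\eta_j(x)$ at each $x$ and mass $-\delta_j$ at $*$. A coordinate in $A$ contributes unit mass at $*$, which is multiplied by $\delta_j$. The sum over $A$ therefore factorises, and each coordinate in $K$ has mass $v_x\eta_j(x)$ at $x$ and zero at $*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
The upper bounds follow from Theorem~\ref{th:unbiased} and from the estimator $\hat\tau=0$.

\emph{Part (a).} Every real function of the coordinates in $K\setminus A$ is a linear combination of $\{-1,1\}$-valued functions of these coordinates. By Lemma~\ref{lem:cancel}, $wQ$ is therefore a linear combination of the functions $\sigma_T$ over types $T$. Since $\sigma_{-T}=-\sigma_T$, the coefficients can be taken non-negative. They are not all zero, because $V\ge d(1/v_0+1/v_1)>0$. Normalising them gives a law $\nu$ with $\sigma=\alpha wQ$ for some $\alpha>0$. By \eqref{eq:dual}, $g=\alpha V$ and $\kappa=\alpha^2V$. Now \eqref{eq:limit} with $f_0\equiv1$ gives $\liminf nR_N\ge V$, and $n\sim N/\dR$.

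\emph{Part (b).} As $h_1=0$ and $\eta_1(x)<0$ for $x\ne1$, we have $\delta_1\ge0$. Using $\sum_xv_x\eta_1(x)=0$,
\[
\lambda_{11}=\sum_x\bigl(\I\{x=1\}-P_x\bigr)\eta_1(x)=\eta_1(1)+\delta_1.
\]
In particular, $\lambda_{11}\ge\eta_1(1)\ge|\eta_1(0)|\ge1$. Put $B=\sum_K\lambda_{11}^{|K|}$. Then $B\ge1$, and $V\le3B$ by A\ref{a:scarce}.

Define $\nu$ in three stages. Choose $K$ with probability $\lambda_{11}^{|K|}/B$. Place each $i\in K$ in $A$ independently with probability $\delta_1/\lambda_{11}$, and set $J=[d]\setminus A$. Finally, let $f$ be a random $\{-1,1\}$-valued function of the coordinates in $K\setminus A$ with pointwise mean
\[
\eta_{1,K\setminus A}(x)\big/\eta_1(1)^{|K\setminus A|},
\]
which lies in $[-1,1]$ by A\ref{a:scarce}. By Lemma~\ref{lem:cancel}, the mean of $\sigma_{J,f}$ given $K$ is $\lambda_{11}^{-|K|}Q\,\eta_{1,K}$. Hence $\sigma=B^{-1}Q\sum_K\eta_{1,K}$. From \eqref{eq:orth} and \eqref{eq:dual},
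\[
\kappa=\frac1B\le1,\qquad g=\frac1B\sum_K\bigl(\lambda_{11}^{|K|}-\lambda_{01}^{|K|}\bigr)\ge\frac12.
\]
Apply Lemma~\ref{lem:information} with $f_0\equiv1$ and $m=1/65$. Then $\rho=1/8$, so $g-2\rho\sqrt\kappa\ge1/4$. Since $n\le2N/\dR$, we have $n\kappa\le6N/(\dR V)$, and
\[
R_N\ge\frac{(m/4)^2}{\pi^2+6N/(\dR V)}.
\]
This is the required bound.
\end{proof}

\noindent\emph{Schemes satisfying A\ref{a:scarce}.} In a forward test, $\eta_1(1)=(1-t)/t$ and $\eta_1(0)=-(1-t)/v_0$, where $v_0=q(1-p)$ for the reduced graph and $v_0=1-t$ for the full graph. In both cases $v_0\ge t$ if $p\le1/2$. Also $\eta_0=-\frac t{1-t}\eta_1$, which gives the conditions on $\lambda_{00}$ and $\lambda_{01}$ when $t\le1/3$.

With a shadow arm, $p=1/2$ and $q/2\le s\le1-q$, we have $q\le2/3$. The values of $\eta_1$ at $1$, $0$ and $\circ$ are $2/q-1$, $-1$ and $-(1-q)/s$, and the first is largest in absolute value. Further, $\lambda_{01}=(1-q)^2/s-(2-q)$ lies in $[-1,2/q]$, while $\lambda_{11}=\lambda_{00}=\lambda_{01}+2/q$. As $2/q\ge3$, it follows that $|\lambda_{01}|\le\lambda_{11}/2$.

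\subsection{Optimality among Assignment Designs}

\begin{proof}[Proof of Theorem~\ref{th:design}]
\emph{Part (a).} Let $\chi_J(x)=\prod_{i\in J}(2x_i-1)$. Consider a forward test with any $p\in(0,1)$, and an instance realising types of the form $(J,\pm\chi_J)$. For all $\mathbf z$,
\[
e_a(S_1z_1,\ldots,S_Mz_M)=Y_a\prod_{r\in\mathcal D(a):\,S_r=1}(2z_r-1)(2X_r-1).
\]
On these instances, all of the oracle's information can be computed from the ordinary data. Every oracle estimator thus gives an ordinary estimator with the same risk there. Consequently, Lemma~\ref{lem:information} and \eqref{eq:limit} bound $R_N^\star$, provided that we use only these types.

Take $f_0=\chi_{[d]}$. Under $\nu$, let $J$ contain each $i$ independently with probability $\alpha=(2-q)/(4-3q)$, and let $f=\chi_J$. Then $\sigma$ is a product over the coordinates, each with masses
\[
\alpha qp\ \text{ at }1,\qquad-\alpha q(1-p)\ \text{ at }0,\qquad 1-\alpha(2-q)\ \text{ at }*.
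\]
The last mass is $1-\alpha$ from absence minus $\alpha(1-q)$ from an unlogged control, and it equals $q(1-q)/(4-3q)$. Therefore
\[
\kappa=\Bigl(\frac{q(2-q)^2+q^2(1-q)}{(4-3q)^2}\Bigr)^d=\Bigl(\frac q{4-3q}\Bigr)^d=\Lambda^{-d}.
\]
Since $1-2\alpha=-1/\Lambda$, we also have $g=1-\E[(-1)^{|J|}]=1-(-1)^d\kappa$.

Now $\Lambda\ge3$. For odd $d$, we get $g-2\sqrt\kappa=(1-\sqrt\kappa)^2\ge(1-3^{-1/2})^2>1/6$. For even $d$, we have $\kappa\le1/9$ and $g-2\sqrt\kappa\ge2/9$. Taking $m=1/2$ and $\rho=1$ in \eqref{eq:information} gives
\[
R_N^\star\ge\frac{1/144}{\pi^2+N/(\dR\Lambda^d)},
\]
which is the first claim. The second follows from \eqref{eq:limit}, because $g/\sqrt\kappa\ge\Lambda^{d/2}-1$.

\emph{Part (b).} At $p=1/(2-q)$ we have $t=q/(2-q)$, $1-t=2(1-q)/(2-q)$ and $\E[\phi_r^2]=(2-q)^2/(q(1-q))$. Hence
\[
1+\lambda_{11}=\Lambda,\qquad1+\lambda_{00}=\frac1{1-q},\qquad1+\lambda_{01}=-1.
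\]
The binomial theorem turns \eqref{eq:V} into the stated formula. The inequality follows from $(1-q)^{-1}\le3\le\Lambda$.
\end{proof}

\subsection{Experiences That Are Never Logged}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
\emph{Step 1: a degree distribution.} For part (a) we may restrict attention to graphs whose analysis units have at most $\beta$ connections, and so assume $d=\beta$. The claim is trivial if $u=0$, so let $u>0$. By downward recursion and normalisation, there is a probability vector $(\gamma_1,\ldots,\gamma_d)$ with
\begin{equation}\label{eq:gamma}
\gamma_k=\sum_{\ell=k+1}^d\gamma_\ell\binom\ell ku^{\ell-k},\qquad1\le k<d.
\end{equation}
Multiply \eqref{eq:F} by $\gamma_\ell$, sum over $\ell\le d$, and use \eqref{eq:gamma}. This gives $\sum_{\ell\le d}\gamma_\ell F_\ell=1+\sum_{k<d}\gamma_kF_k$, that is, $\gamma_d=1/F_d$.

\emph{Step 2: an effect that leaves no trace.} Draw $\ell$ from $\gamma$, and draw $J$ uniformly among the subsets of $[d]$ of size $\ell$. For $x\in\mathcal X^d$, let $K(x)$ be the set of $i\in J$ for which $x_i$ is not blind. If $K(x)$ is non-empty and all its coordinates equal $1$, put $\psi(x)=1$. If it is non-empty and they all equal $0$, put $\psi(x)=-1$. Otherwise put $\psi(x)=0$. Further, let
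\[
\iota(x)=\begin{cases}1,&K(x)=J\ne[d],\\0,&K(x)=J=[d],\\-1,&K(x)\ne J.\end{cases}
\]
Let $f$ be a random $\{-1,1\}$-valued function of the coordinates in $J$ with pointwise mean $\iota\psi$. This defines a law $\nu$ with $g=2(1-\gamma_d)=2(1-1/F_d)$.

We claim that $\sigma=0$. Given $J$ and $K=K(X)$, the states on $K$ are independent draws from the scheme conditioned on a non-blind experience. Both $O$ and $\psi(X)$ are functions of $K$ and these states, while $\iota(X)$ is a function of $J$ and $K$. It therefore suffices to show that $\E[\iota(X)\,\I\{K=K_0\}]=0$ for every non-empty $K_0$. This is clear for $K_0=[d]$. For $|K_0|=k<d$, the identity $\binom{d-k}{\ell-k}/\binom d\ell=\binom\ell k/\binom dk$ shows that the expectation equals
\[
\frac{(1-u)^k}{\binom dk}\Bigl(\gamma_k-\sum_{\ell>k}\gamma_\ell\binom\ell ku^{\ell-k}\Bigr),
\]
which vanishes by \eqref{eq:gamma}.

\emph{Step 3: the lower bound.} Compare two priors. Under the first, $T_1,\ldots,T_n$ are independent draws from $\nu$. Under the second, these draws are negated. A record has law $\frac12(\Pr_\nu\{O=o\}\pm y\sigma(o))$, which is the same under both. So $\tilde\tau$ from Lemma~\ref{lem:blocks} has the same law under both, and $\E[(\tilde\tau\mp g)^2]\ge g^2$ for at least one choice of sign. Under the corresponding prior, $\sum_b\omega_b\tau(T_b)$ has mean $\pm g$ and variance at most $4\sum_b\omega_b^2\le4\dR/N$. The triangle inequality in $L^2$, with $\zeta\to0$, proves (a).

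\emph{Step 4: the upper bound.} For a formal variable $z$ and $j\in\{0,1\}$, put
\[
\Psi_{j,r}(z)=\begin{cases}1,&L_r=0,\\ \bigl(z\,\I\{X_r=j\}-h_{X_r}\bigr)/v_{X_r},&L_r=1.\end{cases}
\]
Then $\E[\Psi_{j,r}(z)\,\I\{X_r=x\}]$ equals $P_x$ if $x$ is blind, and $z\,\I\{x=j\}$ otherwise. Let $W_{a,j,k}$ be the coefficient of $z^k$ in $\prod_{r\in\mathcal D(a)}\Psi_{j,r}(z)$. It is computable from the reduced graph. Let $\ell=|\mathcal D(a)|$. By independence, $\E[W_{a,j,k}Y_a]$ is a sum of values of $e_a$ over the configurations with $k$ coordinates equal to $j$ and the others blind, each weighted by the probabilities of its blind coordinates. It is therefore zero for $k>\ell$, equals $e_a(j,\ldots,j)$ for $k=\ell$, and is at most $\binom\ell ku^{\ell-k}$ in absolute value for $k<\ell$.

Consider the estimator $N^{-1}\sum_aW_aY_a$, where
\[
W_a=\sum_{k=1}^d\frac{F_k}{F_d}\,(W_{a,1,k}-W_{a,0,k}).
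\]
Writing \eqref{eq:F} as $F_\ell=1+\sum_{i=1}^{\ell-1}\binom\ell iu^iF_{\ell-i}$ shows by induction that $F_\ell$ is non-decreasing in $\ell$. A unit with $\ell=0$ contributes no bias. For $\ell\ge1$, the absolute bias of $W_aY_a$ is at most
\[
2\Bigl(1-\frac{F_\ell}{F_d}\Bigr)+2\sum_{k=1}^{\ell-1}\binom\ell ku^{\ell-k}\frac{F_k}{F_d}
=2\Bigl(1-\frac1{F_d}\Bigr).
\]
The weights are bounded by a constant that depends only on $d$ and the scheme, so the variance is $O(\dR/N)$ by Lemma~\ref{lem:variance}. Together with (a), this proves (b).

Finally, if $u=0$ then $R_N\to0$ by Theorem~\ref{th:unbiased}. If $u>0$ and $\beta\ge2$, then $F_\beta\ge1+2u>1$, and (a) keeps $R_N$ away from zero.
\end{proof}

\end{document}
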